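# VARIATIONAL SETS AND THE OPEN MAPPING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order variational set of a map plays the role of the range of a derivative. We ask whether a map must be open when this set is the whole target space at every point. The answer is yes for set-valued maps from $\mathbb R^n$ to $\mathbb R^m$ whose graph is locally closed, definable in an o-minimal structure, and of dimension at most $m$. This yields a necessary and sufficient condition for the lower semicontinuity of solutions to finite-dimensional variational inequalities with continuous definable data. In contrast, for every separable Banach space $Y\ne\{0\}$ we construct a Lipschitz map $\mathbb R^3\to Y$ whose variational set equals $Y$ at every point and whose range has Hausdorff dimension one. For $Y=\mathbb R^m$ with $m\ge2$, no Lipschitz map on $\mathbb R^2$ has these properties, although every weaker concave modulus of continuity allows them. We also find all pairs of finite dimensions in which the answer is yes for continuous, Lipschitz, smooth and real analytic maps.

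**Keywords.** Lipschitz maps; Lower semicontinuity; Open mapping theorem; Variational inequalities; Variational sets.

## 1. Introduction

Sensitivity analysis has to decide whether a perturbed problem still has solutions near a given one, and in which directions these solutions move. The variational sets of Khanh and Tuan [1] have been used for the second task. Their calculus was developed in [2] and applied to perturbation maps in [3]. Wang, Lv, Fan, Yao and Zhai [4] studied the variational sets of type 2 of the solution map
$$M(w,z)=\{x\in K\mid z\in F(w,x)+N_K(x)\}\tag{1.1}$$
and of solution maps of equilibrium problems. For the latter, the existence of nearby solutions is assumed, through a directional form of Robinson metric regularity.

It is natural to ask whether variational sets can also perform the first task. A smooth map with surjective derivatives is open. Call a map *variationally surjective* if its first-order variational set is the whole target space at every point. **Must a variationally surjective map be open?**

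The usual criteria do not answer this question. The Aubin criterion [5] and Frankowska's open mapping principle [6] use a uniform bound on the displacement of the argument in terms of the displacement of the value. A variational set contains no such information. Browder [7] considered the same cones for single-valued maps, as sets of asymptotic directions, and obtained surjectivity when the range is closed. That conclusion is global.

Between spaces of equal dimension, open polynomial and analytic maps were studied through their Jacobians by Gamboa and Ronga [8] and Hirsch [9]. Lee and Pham [10] related openness of semialgebraic maps to Hölder metric regularity. Drusvyatskiy, Ioffe and Lewis [11] used the small dimension of semialgebraic graphs to obtain regularity at generic values. Points at which a space-filling curve has all limiting directions are studied in [12]. As far as we know, the question above has not been considered.

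Our answer has three parts.

- Variational surjectivity is equivalent to openness for definable maps into $\mathbb R^m$ with a locally closed graph of dimension at most $m$ (Theorem 3.2). This gives an exact stability test for (1.1) with continuous definable data (Theorem 4.1).
- A locally Lipschitz, variationally surjective map from a planar domain to $\mathbb R^m$ sends nonempty open sets to sets with interior points (Theorem 3.1).
- A Lipschitz, variationally surjective map from $\mathbb R^3$ to any nonzero separable Banach space can have a range of Hausdorff dimension one. The same happens on $\mathbb R^2$ for every concave modulus of continuity weaker than Lipschitz (Theorem 5.1).

The last part is the main result. It shows how badly Browder's theorem fails without the closed range assumption, even for Lipschitz maps of $\mathbb R^3$ into itself.

Section 2 collects definitions and quoted results. Section 3 proves the open mapping theorems, and Section 4 applies them to variational inequalities. Section 5 contains the main construction and the classification by dimension and regularity. Section 6 lists two remaining questions.

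## 2. Preliminaries

Let $Y$ be a real Banach space. We write $B(x,r)$ for an open ball, $t^+=\max\{t,0\}$, and $\mathcal H^1$ for one-dimensional Hausdorff measure. For a closed convex set $K\subseteq\mathbb R^n$, $N_K$ is its normal cone map, with $N_K(x)=\emptyset$ for $x\notin K$.

**Definition 2.1.** [1, 4] Let $Q:\mathbb R^n\to2^Y$ and $(x,z)\in\operatorname{gr}Q$. The first-order variational set of type 1 is
$$V(Q,(x,z))=\{v\in Y\mid \exists\, r_j\to0^+,\ (x_j,v_j)\to(x,v)\text{ with } z+r_jv_j\in Q(x_j)\}.$$
The set $\overline W(Q,(x,z))$ of type 2 is obtained by allowing arbitrary $r_j>0$.

Both sets are closed cones. For a single-valued map we write $V(f,x)=V(f,(x,f(x)))$.

**Definition 2.2.**

(i) $Q$ is *variationally surjective* if $V(Q,(x,z))=Y$ for every $(x,z)\in\operatorname{gr}Q$.

(ii) $Q$ is *open at* $(x,z)\in\operatorname{gr}Q$ if $z\in\operatorname{int}Q(U)$ for every neighborhood $U$ of $x$. It is *open* if this holds at every point of its graph.

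(iii) A single-valued map is *semi-open* if the image of every nonempty open set has an interior point.

A map $M$ is *lower semicontinuous at* $(a,x)\in\operatorname{gr}M$ if $d(x,M(a'))\to0$ as $a'\to a$, where $d(x,\emptyset)=\infty$. Thus $Q$ is open at $(x,z)$ if and only if $Q^{-1}$ is lower semicontinuous at $(z,x)$.

**Remark 2.1.** Openness at $(x,z)$ implies $V(Q,(x,z))=Y$. Both properties depend only on the graph near $(x,z)$. If $f$ is variationally surjective, then so are $f\times\operatorname{id}$ and $f\circ h$ for every continuous open map $h$ into its domain.

For single-valued continuous maps and for variational inequalities, the type does not matter.

**Lemma 2.1.** *We have $V=\overline W$ at every point of the graph if $Q$ is single-valued and continuous, or if $Q=F+N_K$ with $F:\mathbb R^n\to\mathbb R^n$ continuous and $K$ closed and convex.*

*Proof.* Let $0\ne v\in\overline W(Q,(x,z))$, with sequences as in Definition 2.1. We may assume $r_j\to r\in[0,\infty]$. If $r=0$, then $v\in V(Q,(x,z))$. For a continuous single-valued map, $r_jv_j\to0$, so this is the only case.

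Let $Q=F+N_K$. If $0<r<\infty$, then $z+rv\in Q(x)$ because the graph is closed. If $r=\infty$, then $v\in N_K(x)$, so $z+v\in Q(x)$. In both cases, convexity of $Q(x)$ gives $z+tv\in Q(x)$ for small $t>0$. □

Except in Proposition 3.2, *definable* means definable in a fixed o-minimal expansion of the real field [13]. Semialgebraic sets and restrictions of real analytic maps to compact balls in their domains are definable in one such structure [14]. We use the following known results.

**(F1)** [13, Chapter 4] Dimension of definable sets is invariant under definable bijections and additive under products. Definable sets of dimension zero are finite. If $A\neq\emptyset$ is definable, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.

**(F2)** (Remmert; see [15, Chapter V]) A holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^m$ is open if all its nonempty fibers have complex dimension at most $n-m$.

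**(F3)** (Černavskii and Väisälä; see [16, Section I.4]) A continuous open map with discrete fibers from an open subset of $\mathbb R^n$ to $\mathbb R^n$ has nonzero local degree at every point.

**(F4)** [17, Theorem 15.19] Let $\Gamma\subset\mathbb R^m$ be a Lipschitz image of a circle. For $\mathcal H^1$-almost every $y\in\Gamma$, there is a line $L$ through $0$ such that, for every $\delta>0$,
$$\mathcal H^1\big(\{y'\in\Gamma\cap B(y,r)\mid d(y'-y,L)\ge\delta\|y'-y\|\}\big)=o(r)\quad(r\to0^+).$$

## 3. Open Mapping Theorems

We begin with a local form of the nearest point argument from the theory of normal solvability; compare [7].

**Lemma 3.1.** *Let $Q:\mathbb R^n\to2^{\mathbb R^m}$ be variationally surjective. Let $U$ be open, and let $B$ be a closed ball centered at $z_0$ such that $\operatorname{gr}Q\cap(\operatorname{cl}U\times B)$ is compact. If $z_0\in Q(U)\setminus Q(\partial U)$, then $z_0\in\operatorname{int}Q(U)$.*

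*Proof.* Shrink the radius $r$ of $B$ so that $B\cap Q(\partial U)=\emptyset$. Then $E=Q(U)\cap B$ is compact. Let $\|a-z_0\|<r/2$, and let $z$ be a point of $E$ nearest to $a$. Then $z\in\operatorname{int}B$ and $z\in Q(x)$ for some $x\in U$.

Every $v\in V(Q,(x,z))$ lies in the contingent cone of $E$ at $z$, so $\langle v,a-z\rangle\le0$. Taking $v=a-z$ gives $a=z\in Q(U)$. □

**Proposition 3.1.** *Let $\Omega\subseteq\mathbb R^n$ be nonempty and open, and let $f:\Omega\to\mathbb R^m$ be continuous and variationally surjective.*

*(i) If $m=1$, then $f$ is open.*

*(ii) If $n=1$, then $m=1$.*

*(iii) If $f$ is of class $C^1$, then $f$ is semi-open.*

*Proof.* (i) The function has no local extremum. Hence the image of a small ball about $x$ is an interval with $f(x)$ in its interior.

(ii) The map is constant on no interval. Every $x$ therefore lies in arbitrarily short intervals $(a,b)$ with $f(x)\notin\{f(a),f(b)\}$, and $f$ is open by Lemma 3.1. Consequently the compact set $f([a,b])$ has interior points and at most two boundary points. This forces $m=1$.

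(iii) In a given open set, choose a point $x$ where the rank $k$ of $Df$ is largest. By the constant rank theorem, a neighborhood of $x$ is mapped into a $k$-dimensional $C^1$ submanifold. Its tangent space contains $V(f,x)$. Hence $k=m$, and $f$ is open at $x$. □

In the plane, Lipschitz continuity is enough for (iii).

**Theorem 3.1.** *Let $\Omega\subseteq\mathbb R^2$ be nonempty and open, and let $f:\Omega\to\mathbb R^m$ be locally Lipschitz and variationally surjective. Then $f$ is semi-open. In particular, $m\le2$.*

*Proof.* By Proposition 3.1(i), we may assume $m\ge2$. Suppose that $U$ is an open disk with closure in $\Omega$ and that $f(U)$ has empty interior. Lemma 3.1 gives
$$f(U)\subseteq\Gamma:=f(\partial U).$$
The set $f(U)$ is connected and is not a point, so $\mathcal H^1(f(U))>0$. Hence there is $x\in U$ such that (F4) holds at $y=f(x)$, with some line $L$.

Let $v$ be a unit vector orthogonal to $L$. Since $v\in V(f,x)$, there are points $y_j=y+r_jv_j\in\Gamma$ with $r_j\to0^+$ and $v_j\to v$. The connected set $\Gamma$ contains $y_j$ and $y$, so for large $j$,
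$$\mathcal H^1\big(\Gamma\cap B(y_j,r_j/4)\big)\ge r_j/4 .$$
For large $j$ this ball lies in $B(y+r_jv,r_j/2)$. Its points $y'$ then satisfy $\|y'-y\|<3r_j/2$ and $d(y'-y,L)\ge\|y'-y\|/3$. This contradicts (F4).

Finally, a locally Lipschitz image of $\Omega$ is Lebesgue null in $\mathbb R^m$ if $m>2$. □

For definable maps, a dimension count controls the fibers.

**Theorem 3.2.** *Let $Q:\mathbb R^n\to2^{\mathbb R^m}$ have a locally closed, definable graph.*

*(i) If $Q$ is variationally surjective, then every nonempty fiber satisfies*
$$\dim Q^{-1}(z)\le\dim\operatorname{gr}Q-m.$$

*(ii) If $\dim\operatorname{gr}Q\le m$, then $Q$ is open if and only if it is variationally surjective. In this case all its fibers are finite.*

*Proof.* (i) Fix $z$ and put
$$A=\{(x,v,r)\mid r>0,\ z+rv\in Q(x)\}.$$
The map $(x,v,r)\mapsto(x,z+rv,r)$ is a definable bijection onto $\operatorname{gr}Q\times(0,\infty)$. Thus $\dim A=\dim\operatorname{gr}Q+1$. Variational surjectivity gives
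$$Q^{-1}(z)\times\mathbb R^m\times\{0\}\subseteq\operatorname{cl}A\setminus A,$$
and (F1) yields the inequality.

(ii) Openness implies variational surjectivity by Remark 2.1. Conversely, if $Q$ is variationally surjective, its fibers are finite by (i). Given $(x_0,z_0)\in\operatorname{gr}Q$, Lemma 3.1 then applies to every sufficiently small ball $U$ about $x_0$. □

**Corollary 3.1.** *Variational surjectivity is equivalent to openness for real analytic maps from open subsets of $\mathbb R^n$ to $\mathbb R^n$, and for holomorphic maps from open subsets of $\mathbb C^n$ to $\mathbb C^m$.*

*Proof.* Restrict the map to small open balls, on which it is definable. In the real case, apply Theorem 3.2(ii). In the complex case, Theorem 3.2(i) bounds the real dimension of the fibers by $2n-2m$, and (F2) applies. □

The following examples show that the bound on the dimension is sharp and that smoothness cannot replace definability.

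**Example 3.1.** Define $f:\mathbb R^3\to\mathbb R^2$ by
$$f(a,b,c)=(a^3,\ b^2-a^2+ca^3).$$
Where $(a,b)\ne(0,0)$, the map $(a,\ b^2-a^2+ca^3)$ is a submersion, so $f$ is open there.

Now consider $(0,0,c)$ and a vector $v$ with $v_1\ne0$. For small $r>0$, the real numbers $a=(rv_1)^{1/3}$ and $b=(a^2-ca^3+rv_2)^{1/2}$ satisfy $f(a,b,c)=rv$, and they tend to $0$ with $r$. Since variational sets are closed, $f$ is variationally surjective. It is not open, because $(0,-r)$ is not a value for any $r>0$.

The restriction to $c=0$ also shows that a full variational set at a single point does not imply openness there, even for polynomial maps of the plane.

**Example 3.2.** Identify the target $\mathbb R^2$ with $\mathbb C$, and set
$$f(a,b)=\exp\big(-a^{-2}+i(b+1/a)\big)\quad(a\ne0),\qquad f(0,b)=0.$$
This map is $C^\infty$, and it is a local diffeomorphism where $a\ne0$. As $a\to0$ with $b$ fixed, its argument takes every value infinitely often. Hence $f$ is variationally surjective. However, $f((-1,1)^2)$ meets each circle about $0$ in at most two arcs, each of angle $2$. So $f$ is not open at the origin.

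In fact, o-minimality is forced by the conclusion of Theorem 3.2.

**Proposition 3.2.** *Let $\mathcal R$ be any expansion of the real field, with parameters allowed in definitions. The following are equivalent:*

*(i) every continuous, variationally surjective map $\mathbb R^2\to\mathbb R^2$ definable in $\mathcal R$ is open;*

*(ii) the open sets definable in $\mathcal R$ generate an o-minimal structure.*

*Proof.* Continuous maps have closed graphs, so (ii) implies (i) by Theorem 3.2.

If (ii) fails, a theorem of Miller and Speissegger [18] provides a definable open set $O\subseteq\mathbb R$ with infinitely many components. After a semialgebraic change of variable and a restriction, we may assume that $O\subseteq(0,1)$ and that every interval $(0,\varepsilon)$ contains a component.

Keep those components that are strictly longer than all components to their left. This selection is definable. The leftmost of the longest components contained in $(0,\varepsilon)$ is kept, and only finitely many kept components lie to the right of any given component. Thus the kept components form a sequence converging to $0$.

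Fix a piecewise linear function $[0,1]\to[-1,1]$ that vanishes at both ends and takes the values $\pm1$. Transfer it to each kept component by an affine change of variable, and extend by zero. The resulting function $\zeta$ is definable and continuous on $(0,\infty)$. Hence
$$f(a,b)=\big(a,\ ab+\sqrt{|a|}\,\zeta(|a|)\big)$$
is continuous and definable. It is a local homeomorphism where $a\neq0$. For fixed $b$, the slope of the vector $f(a,b)$ takes every real value as $a\to0$ from either side. So $f$ is variationally surjective. It is not open, since it omits every point $(0,r)$ with $r\ne0$. □

## 4. Stability of the Variational Inequality

Let $W$ be a normed space, let $F:W\times\mathbb R^n\to\mathbb R^n$ be continuous, and let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $M$ be the solution map (1.1). Fix $w_0\in W$ and put $Q=F(w_0,\cdot)+N_K$.

**Theorem 4.1.** *Suppose that $K$ and the restrictions of $F(w_0,\cdot)$ to closed balls are definable. For a relatively open subset $G$ of $\operatorname{gr}Q$, the following are equivalent:*

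*(i) $\overline W(Q,(x,z))=\mathbb R^n$ for every $(x,z)\in G$;*

*(ii) $M(w_0,\cdot)$ is lower semicontinuous at $(z,x)$ for every $(x,z)\in G$;*

*(iii) $M$ is lower semicontinuous at $((w_0,z),x)$ for every $(x,z)\in G$.*

*Under these conditions, $x$ is isolated in $M(w_0,z)$ for every $(x,z)\in G$.*

*Proof.* Let $\pi$ be the metric projection onto $K$, and consider Robinson's normal map [19],
$$g_w(u)=F(w,\pi(u))+u-\pi(u).$$
The map $u\mapsto(\pi(u),g_{w_0}(u))$ is a homeomorphism of $\mathbb R^n$ onto the closed set $\operatorname{gr}Q$. Its inverse is $(x,z)\mapsto x+z-F(w_0,x)$. Hence the intersection of $\operatorname{gr}Q$ with an open ball is locally closed, definable and of dimension at most $n$. Lemma 2.1 and Theorem 3.2 now give the equivalence of (i) and (ii), together with the last assertion.

Clearly (iii) implies (ii). Assume (ii). On the open subset of $\mathbb R^n$ corresponding to $G$, the map $g_{w_0}$ is open and has discrete fibers. Let $u_0$ correspond to $(x,z)\in G$. By (F3), for all small $\varepsilon>0$,
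$$\deg(g_{w_0},B(u_0,\varepsilon),z)\ne0.$$
As $w\to w_0$, the maps $g_w$ converge to $g_{w_0}$ uniformly on compact sets. So for $(w,z')$ near $(w_0,z)$ there is $u\in B(u_0,\varepsilon)$ with $g_w(u)=z'$. Then $\pi(u)\in M(w,z')$ and $\|\pi(u)-x\|<\varepsilon$. □

The theorem applies, for instance, when $K$ is semialgebraic and $F(w_0,\cdot)$ is real analytic. Only continuity is required of the dependence on $w$. The next example shows that the test covers problems that are not metrically regular.

**Example 4.1.** Let $K=\mathbb R_+$ and $F(w_0,x)=x^2$. Then $Q(0)=\mathbb R_-$ and $Q(x)=\{x^2\}$ for $x>0$. Condition (i) holds on the whole graph. The contingent derivative of $Q$ at $(0,0)$ has range $\mathbb R_-$, so the Aubin criterion fails there.

## 5. Variationally Surjective Maps with One-Dimensional Range

Throughout this section, one of the following two cases is fixed:

- $d=2$ and $\omega(r)=r$;
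- $d=1$ and $\omega:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0^+$.

In both cases, $\omega(cr)\ge c\,\omega(r)$ for $0\le c\le1$.

**Theorem 5.1.** *For every separable Banach space $Y\ne\{0\}$, there is a map $f:\mathbb R^{d+1}\to Y$ such that*

*(i) $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$;*

*(ii) $V(f,x)=Y$ for every $x$;*

*(iii) $f(\mathbb R^{d+1})$ has Hausdorff dimension one.*

The range will be built from segments. As in Kaufman's singular map [20], new pieces are inserted where the earlier ones are constant. The difficulty is to obtain (ii) at every point, including the tips of the segments and the limit points of the construction. For this purpose, the last coordinate serves as a time during which all segments grow.

We need two lemmas. A *plateau* of a function $\lambda$ is a closed ball $P$, of radius $\rho_P>0$, on which $\lambda$ has a constant value $\lambda(P)$.

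**Lemma 5.1.** *For every $\eta>0$, there is a $2$-Lipschitz function $\lambda:\mathbb R^d\to\mathbb R_+$ with $q_1-\eta\le\lambda(q)\le q_1^+$ and the following property. For all $q\in\mathbb R^d$ and $\varepsilon>0$, some plateau $P\subset B(q,\varepsilon)$ satisfies*
$$|\lambda(P)-\lambda(q)|<\varepsilon\,\omega(\rho_P).$$
*This holds for the Euclidean norm and for the $\ell^1$ norm.*

*Proof.* The $\ell^1$ norm dominates the Euclidean norm and is equivalent to it, so it suffices to treat the latter.

We define $\mu_0(q)=q_1$ and $\mu_i=\mu_{i-1}\circ\kappa_i$ as follows. Put $A=2^{i+1}$ and $R=A\rho_i$, where $\rho_i>0$ is to be chosen. Let $S_i$ be a set whose distinct points are at least $2R$ apart. The map $\kappa_i$ is the identity outside the balls $B(c,R)$, $c\in S_i$, and
$$\kappa_i(c+r\xi)=c+\tfrac{A}{A-1}(r-\rho_i)^+\xi\qquad(\|\xi\|=1,\ 0\le r\le R).$$
It moves points by at most $\rho_i$ and is $\frac A{A-1}$-Lipschitz. Since $\prod_{i\ge1}(1-2^{-i-1})\ge\frac12$, every $\mu_i$ is $2$-Lipschitz. Each $\kappa_i$ is a proper surjection with connected fibers. Therefore, when $d=2$, all level sets of $\mu_i$ are connected and unbounded.

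We claim that, for every sufficiently small $\rho_i$, the set $S_i$ can be chosen so that each $q$ admits $c\in S_i$ with
$$\|c-q\|\le2/i,\qquad|\mu_{i-1}(c)-\mu_{i-1}(q)|\le\omega(\rho_i)/i.\tag{5.1}$$
For $d=1$, take $S_i=2R\mathbb Z$ and use $\omega(r)/r\to\infty$.

For $d=2$, call two points *close* if their distance is at most $1/i$ and their values under $\mu_{i-1}$ differ by at most $\rho_i/i$. Let $S_i$ be maximal among the sets whose distinct points are at least $2R$ apart and are not close. Assume $2R\le1/(4i)$.

Given $q$, let $\Gamma$ be the part of its level set under $\mu_{i-1}$ within distance $1/(4i)$ of $q$. The distances from $q$ to points of $\Gamma$ fill $[0,1/(4i)]$. Consider the points of $S_i$ within distance $2R$ of $\Gamma$. Their mutual distances are at most $1/i$, so their values are more than $\rho_i/i$ apart. These values lie within $4R$ of $\mu_{i-1}(q)$. Hence there are at most $8Ai+1$ such points.

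If $4R(8Ai+1)<1/(4i)$, the closed balls of radius $2R$ about these points cannot cover $\Gamma$. So some $q'\in\Gamma$ is more than $2R$ away from every point of $S_i$. By maximality, $q'$ is close to some $c\in S_i$. This proves (5.1).

Choose the $\rho_i$ successively, decreasing so fast that
$$\sum_{i\ge1}\rho_i\le\frac\eta4,\qquad\sigma_i:=\sum_{l>i}\rho_l\le\min\Big\{\frac{\rho_i}2,\frac{\omega(\rho_i)}i\Big\}.$$
Then $\mu_i$ converges uniformly to a $2$-Lipschitz function $\mu$, with $|\mu(q)-q_1|\le\eta/2$ and $|\mu-\mu_i|\le2\sigma_i$. The compositions $\kappa_{i+1}\circ\dots\circ\kappa_l$ move points by at most $\sigma_i$. Thus, for $c\in S_i$, the closed ball $P$ of radius $\rho_i/2$ about $c$ is a plateau of $\mu$ with value $\mu_{i-1}(c)$.

Given $q$, apply (5.1) at the point $\kappa_i(q)$. We obtain such a plateau with $\|c-q\|\le2/i+\rho_i$ and
$$|\mu(P)-\mu(q)|\le3\omega(\rho_i)/i\le6\omega(\rho_P)/i.$$
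Since $i$ is arbitrary, $\lambda=(\mu-\eta/2)^+$ has all the required properties. □

From now on, $|\cdot|$ is the $\ell^1$ norm, and balls in $\mathbb R^d$ refer to it. When $d=1$, second coordinates of points of $\mathbb R^d$ are read as zero. Put
$$X=\mathbb R^d\times(1,2),\qquad H=\{q\in\mathbb R^d\mid q_1>0\}.$$

**Definition 5.1.** A Lipschitz map $\phi:X\to\mathbb R^d$ is *admissible* if every compact set $C\subset H$ has a number $b>0$, called a *speed* on $C$, with the following property. Whenever
$$\phi(p,s)\in C,\qquad s<s'<2,\qquad|q'-\phi(p,s)|\le b(s'-s),$$
there is $p'$ with $\phi(p',s')=q'$ and $|p'-p|\le s'-s$.

**Lemma 5.2.** *Let $\phi$ be admissible and $L$-Lipschitz, with speed $b$ on $C$. Let $D\subseteq C$ be a closed ball with center $c$ and radius $\rho\le\min\{1,b/2\}$. Define*
$$\phi_D(p,s)=\big(s(1-|u|)^+,\ u_2\big),\qquad u=\frac{\phi(p,s)-c}{\rho}.$$
*Then $\phi_D$ is admissible and $(1+3L)/\rho$-Lipschitz, and $\phi_D^{-1}(H)=\phi^{-1}(\operatorname{int}D)$.*

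*Proof.* The last two assertions follow directly from the formula. Let $C'\subset H$ be compact, and choose $b'\in(0,\frac14]$ with $q_1\ge4b'$ on $C'$. Suppose that
$$\phi_D(p,s)=(t,r)\in C',\qquad s<s'<2,\qquad|t'-t|+|r'-r|\le b'\Delta,$$
where $\Delta=s'-s$. Then $t'>0$. Put $a=1-t'/s'-|r'|$. Since $|u_1|=1-t/s-|r|$, we have
$$a-|u_1|=\frac{t\Delta}{ss'}+\Big(\frac{t-t'}{s'}+|r|-|r'|\Big).$$
The first term lies in $[b'\Delta,\Delta]$, and the bracket has absolute value at most $b'\Delta$. Hence $0\le a-|u_1|\le\frac54\Delta$.

Let $u'=(\pm a,r')$, with the sign of $u_1$ (either sign if $u_1=0$). Then $|u'-u|\le2\Delta$ and $s'(1-|u'|)=t'$. The point $c+\rho u'$ lies within $2\rho\Delta\le b\Delta$ of $\phi(p,s)\in C$. So it equals $\phi(p',s')$ for some $p'$ with $|p'-p|\le\Delta$. This gives $\phi_D(p',s')=(t',r')$. □

*Proof of Theorem 5.1.* Choose finite-dimensional subspaces $Y_1\subseteq Y_2\subseteq\cdots$ with dense union in $Y$. For each $k\ge1$, fix:

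- a finite subset $E_k$ of the closed unit ball of $Y_k$ that is a $k^{-2}$-net of this ball;
- a number $c_k\in(0,1)$ such that the open unit ball of $\mathbb R^d$ contains $\#E_k$ disjoint closed balls of radius $c_k$;
- a function $\lambda^k$ given by Lemma 5.1 with $\eta=k^{-2}$.

**Step 1. A tree of maps.** We construct a countable rooted tree, one generation at a time. Each node $\alpha$ carries an admissible map $\phi_\alpha$, a function $\lambda_\alpha$ among the $\lambda^k$, a vector $e_\alpha$ with $\|e_\alpha\|\le1$, and a number $\tau_\alpha\in(0,1]$. We put
$$\Omega_\alpha=\phi_\alpha^{-1}(H),\qquad f_\alpha=(\lambda_\alpha\circ\phi_\alpha)\,e_\alpha.$$
Thus $f_\alpha$ vanishes outside $\Omega_\alpha$. The root has generation $0$ and carries $\phi(p,s)=p$, $\lambda^1$, $e=0$ and $\tau=1$.

Let $\alpha$ have generation $j$, let $\phi_\alpha$ be $L$-Lipschitz, and put $\theta=2^{-j-3}/(1+3L)$. The children of $\alpha$ will correspond to pairwise disjoint closed balls, each contained in the interior of a plateau of $\lambda_\alpha$. We choose finitely many of them at each *stage* $k=j+1,j+2,\dots$.

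At stage $k$, let $C_k=\{q\mid q_1\ge1/k,\ |q|\le k\}$, and let $b_k$ be a speed of $\phi_\alpha$ on $C_{2k}$. Choose $\varepsilon_k>0$ with
$$\varepsilon_k\le\min\Big\{\frac1{2k},\frac{b_k}{2k},\frac{\theta c_k}k\Big\},\qquad4\theta\,\omega(\varepsilon_k)\le\min\Big\{\tau_\alpha,\frac1k\Big\}.$$
Let $C_k'$ be the compact set obtained from $C_k$ by removing the interiors of the balls chosen at earlier stages. Every $q\in C_k'$ admits a plateau $P$, disjoint from those balls, with
$$P\subset B(q,\varepsilon_k),\qquad|\lambda_\alpha(P)-\lambda_\alpha(q)|<\varepsilon_k\omega(\rho_P).$$
If $q$ lies outside the earlier balls, this follows from Lemma 5.1. If $q$ lies on the boundary of one of them, then $\lambda_\alpha$ is constant near $q$, and a small ball just outside will do.

For fixed $P$, these two conditions are open in $q$. So finitely many plateaus serve all of $C_k'$. Go through them in order of decreasing radius, and retain each one that is disjoint from those already retained. A discarded plateau meets a retained one of at least the same radius, and intersecting plateaus have the same value.

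For a retained plateau $P$, put $\ell_P=\theta c_k\omega(\rho_P)$. Then
$$P\subset C_{2k},\qquad\operatorname{diam}P\le b_k/k,\qquad4\ell_P\le\min\{\tau_\alpha,1/k\}.\tag{5.2}$$
Moreover, every $q\in C_k'$ admits a retained plateau $P$ with
$$P\subset B(q,3\varepsilon_k),\qquad|\lambda_\alpha(P)-\lambda_\alpha(q)|\le\ell_P/k.\tag{5.3}$$

In the interior of each retained $P$, choose disjoint closed balls $D(P,v)$, $v\in E_k$, of radius $c_k\rho_P$. These are the balls of stage $k$. Each defines a child $\beta=\beta(P,v)$ with
$$\phi_\beta=(\phi_\alpha)_{D(P,v)},\qquad\lambda_\beta=\lambda^k,\qquad e_\beta=\ell_Pv.$$
The map $\phi_\beta$ is admissible by Lemma 5.2. Once all the countably many nodes of generation $j+1$ have been created, choose their numbers $\tau_\beta>0$ so that
$$\tau_\beta\le\ell_P/k^2,\qquad\sum_{\beta\text{ of generation }j+1}\tau_\beta^{1/(j+1)}\le2^{-j-1}.\tag{5.4}$$

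**Step 2. The map and its modulus of continuity.** A child $\beta$ of $\alpha$ satisfies $\Omega_\beta\subseteq\Omega_\alpha$, and the sets $\Omega_\beta$ of one generation are pairwise disjoint. By (5.2) and (5.4),
$$\|f_\beta(x)\|\le2\ell_P\le\tau_\alpha-\tau_\beta.$$
Hence $f=\sum_\alpha f_\alpha$ converges absolutely at each point of $X$, and the proper descendants of any node $\alpha$ contribute at most $\tau_\alpha$ in norm.

Let $\beta$ have generation $j+1$, and write $\rho=c_k\rho_P$ and $h=|x-x'|$. Since $\ell_P\le\theta\omega(\rho)$, Lemma 5.2 gives
$$\|f_\beta(x)-f_\beta(x')\|\le2(1+3L)\ell_P\min\{h/\rho,1\}\le2^{-j-2}\omega(h).$$
At most two nodes of each generation contribute to $f(x)-f(x')$. Therefore $\|f(x)-f(x')\|\le\omega(|x-x'|)$.

On $\Omega_\alpha$, the terms of the proper ancestors of $\alpha$ are constant. Denote their sum by $y_\alpha$. For a child $\beta=\beta(P,v)$ of $\alpha$, the point
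$$y_P:=y_\beta=y_\alpha+\lambda_\alpha(P)e_\alpha$$
does not depend on $v$. Let $k$ be the stage of $\beta$, and let $t_\beta$ be the first coordinate of $\phi_\beta$. The choice of $\lambda^k$ and (5.4) give
$$\|f(x)-y_P-\ell_P\,t_\beta(x)\,v\|\le2\ell_P/k^2\qquad(x\in\Omega_\beta).\tag{5.5}$$
For $x=(p,s)\in\Omega_\beta$ we have $0<t_\beta(x)\le s$, with equality if $\phi_\alpha(x)$ is the center of $D(P,v)$.

**Step 3. The variational sets.** Let $x=(p,s)\in H\times(1,2)$, and let $v\in\bigcup_kY_k$ with $\|v\|\le1$. Since $V(f,x)$ is a closed cone, it suffices to prove $v\in V(f,x)$.

*Case I. The point $x$ lies in only finitely many sets $\Omega_\alpha$.* Let $\alpha$ be the last such node, and put $q=\phi_\alpha(x)$. Then $f(x)=y_\alpha+\lambda_\alpha(q)e_\alpha$, and $q\in C_k'$ for all large $k$.

For such $k$, take $P_k$ as in (5.3) and $v_k\in E_k$ with $v_k\to v$. The centers of the balls $D(P_k,v_k)$ tend to $q$. Admissibility of $\phi_\alpha$, applied with $C=\{q\}$, gives points $x_k=(p_k,s_k)\to x$ that $\phi_\alpha$ maps to these centers. By (5.3) and (5.5),
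$$\Big\|\frac{f(x_k)-f(x)}{\ell_{P_k}s_k}-v_k\Big\|\le\frac1k+\frac2{k^2}.$$
As $\ell_{P_k}s_k\to0^+$, we obtain $v\in V(f,x)$.

*Case II. The point $x$ lies in infinitely many sets $\Omega_\beta$.* The stage of a node is at least its generation, so the stages of these nodes tend to infinity. Take one of them, $\beta=\beta(P,v_0)$, with parent $\alpha$ and with stage $k$ so large that $v\in Y_k$ and $s':=s+1/k<2$.

The vector $t_\beta(x)v_0+v/k$ lies in $Y_k$ and has norm at most $s'$. Hence some $v'\in E_k$ satisfies
$$\|s'v'-t_\beta(x)v_0-v/k\|\le2/k^2.$$
Both $\phi_\alpha(x)$ and the center of $D(P,v')$ lie in $P$. By (5.2) and admissibility, this center equals $\phi_\alpha(x')$ for some $x'=(p',s')$ with $|x'-x|\le2/k$. Apply (5.5) to $\beta(P,v_0)$ at $x$ and to $\beta(P,v')$ at $x'$. This yields
$$\Big\|\frac{f(x')-f(x)}{\ell_P/k}-v\Big\|\le\frac6k.$$
Letting $k\to\infty$ along these nodes gives $v\in V(f,x)$.

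**Step 4. The range.** The points of Case I are mapped into the countable union of the segments $I_\alpha=y_\alpha+[0,2]e_\alpha$.

For each $j\ge1$, the points of Case II are mapped into the union of the closed $\tau_\beta$-neighborhoods of the segments $I_\beta$ of generation $j$. Each such neighborhood is covered by at most $3/\tau_\beta$ sets of diameter at most $3\tau_\beta$. Let $\delta>0$ and $j\ge1/\delta$. By (5.4), the sum of the $(1+\delta)$-th powers of all these diameters is at most
$$3^{2+\delta}\sum_\beta\tau_\beta^\delta\le3^{2+\delta}2^{-j}.$$
Thus $f(H\times(1,2))$ has Hausdorff dimension at most one.

Finally, compose $f$ with a homeomorphism of $\mathbb R^{d+1}$ onto an open subset of $H\times(1,2)$ that is $1$-Lipschitz from the Euclidean norm to $|\cdot|$. By Remark 2.1, the composition satisfies (i) and (ii). Its range is connected and is not a point, so its dimension is exactly one. □

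**Remark 5.1.** Take $d=2$ and $Y=K=\mathbb R^3$, and put $F(w,x)=f(x)$ in (1.1). Condition (i) of Theorem 4.1 then holds on the whole graph. Yet the problem is solvable only for $z$ in a set of Hausdorff dimension one, and $M$ is lower semicontinuous at no point of its graph.

We can now give the classification.

**Theorem 5.2.** *Consider variationally surjective maps from nonempty open subsets of $\mathbb R^n$ to $\mathbb R^m$.*

*(i) If $m=1$, every such continuous map is open.*

*(ii) If $n<m$, a continuous one exists if and only if $n\ge2$, and a locally Lipschitz one exists if and only if $n\ge3$. None is of class $C^1$.*

*(iii) If $n\ge m\ge2$, the following table holds.*

| Class | All such maps are semi-open | All such maps are open |
|---|---|---|
| continuous | for no $(n,m)$ | for no $(n,m)$ |
| locally Lipschitz | if and only if $n=m=2$ | for no $(n,m)$ |
| $C^k$, $1\le k\le\infty$ | for all $(n,m)$ | for no $(n,m)$ |
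| real analytic | for all $(n,m)$ | if and only if $n=m$ |

*Proof.* Part (i) and the positive entries of the table follow from Proposition 3.1, Theorem 3.1 and Corollary 3.1. The nonexistence statements in (ii) follow from Proposition 3.1 and Theorem 3.1, because a locally Lipschitz map cannot be semi-open when $n<m$.

For $m\ge2$, compose the maps of Theorem 5.1, with $Y=\mathbb R^m$, with coordinate projections. We obtain variationally surjective maps that are not semi-open, continuous for every $n\ge2$ and Lipschitz for every $n\ge3$.

Finally, take the products of the maps in Examples 3.1 and 3.2 with the identity of $\mathbb R^{m-2}$, and compose them with coordinate projections. We obtain variationally surjective maps that are not open, polynomial for $n>m\ge2$ and $C^\infty$ for $n\ge m\ge2$. □

## 6. Concluding Remarks

For finite-dimensional variational inequalities with continuous definable data, first-order variational sets decide the local solvability of perturbed problems, provided that they are tested on a relatively open part of the graph. For Lipschitz data in three variables, the same test can hold everywhere although almost no right-hand side admits a solution.

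Two cases are not settled here. We do not know whether a variationally surjective map between Euclidean spaces must be semi-open if it is differentiable everywhere but not $C^1$. We also do not know whether the behavior in Remark 5.1 can occur with a smooth map $F$ and a general closed convex set $K$.

## References

[1] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008), 47-65.

[2] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to nonsmooth vector optimization, Nonlinear Anal. 74 (2011), 2358-2379.

[3] N.L.H. Anh, P.Q. Khanh, Variational sets of perturbation maps and applications to sensitivity analysis for constrained vector optimization, J. Optim. Theory Appl. 158 (2013), 363-384.

[4] Q. Wang, M. Lv, C. Fan, J.C. Yao, Y. Zhai, Variational sets and applications to sensitivity analysis, J. Nonlinear Var. Anal. 9 (2025), 111-131.

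[5] A.L. Dontchev, M. Quincampoix, N. Zlateva, Aubin criterion for metric regularity, J. Convex Anal. 13 (2006), 281-297.

[6] H. Frankowska, An open mapping principle for set-valued maps, J. Math. Anal. Appl. 127 (1987), 172-180.

[7] F.E. Browder, Normal solvability and the Fredholm alternative for mappings into infinite dimensional manifolds, J. Funct. Anal. 8 (1971), 250-274.

[8] J.M. Gamboa, F. Ronga, On open real polynomial maps, J. Pure Appl. Algebra 110 (1996), 297-304.

[9] M.W. Hirsch, Jacobians and branch points of real analytic open maps, Aequationes Math. 63 (2002), 76-80.

[10] J.H. Lee, T.S. Pham, Openness, Hölder metric regularity, and Hölder continuity properties of semialgebraic set-valued maps, SIAM J. Optim. 32 (2022), 56-74.

[11] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513-534.

[12] Dense multiple values with a directionally full branch germ in Peano fillings, preprint, arXiv:2612.11519 (2026).

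[13] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[14] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497-540.

[15] S. Łojasiewicz, Introduction to Complex Analytic Geometry, Birkhäuser, Basel, 1991.

[16] S. Rickman, Quasiregular Mappings, Springer, Berlin, 1993.

[17] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge, 1995.

[18] C. Miller, P. Speissegger, Expansions of the real line by open sets: o-minimality and open cores, Fund. Math. 162 (1999), 193-208.

[19] S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992), 691-714.

[20] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979), 593-594.
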